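# Green's function determines, up to subpolynomial factors, the cost of each operator in a strongly monotone variational inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a variational inequality for a sum $F_1+\dots+F_m$ of nonlinear Lipschitz operators on a closed convex subset of a Hilbert space. The derivatives of $F_i$ have numerical range in a given compact convex set $K_i$ of any shape, and the numbers $\mu_i=\min\operatorname{Re}K_i$ have a positive sum $\mu$. Let $1/\Gamma_i$ be the value of the Green function of $K_i$ at $\mu_i-\mu$, truncated at $1$. We construct a globally convergent projection algorithm that gains each digit of accuracy with $\Gamma_i$ evaluations of $F_i$, for all $i$ at once. This holds up to a factor that, for fixed $m$, is subpolynomial in the condition number. If $\Gamma_i>1$, every deterministic dimension-free method that evaluates the operators at feasible points needs order $\Gamma_i$ evaluations per digit. Both bounds apply to any hypotheses given, for each operator separately, by homogeneous quadratic inequalities in its increments, provided that they include a Lipschitz bound and give $\mu>0$. An application is made to systems of three variational inequalities.

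**MSC:** 47H05; 47J25; 65K15; 90C60

**Keywords:** variational inequality; projection method; numerical range; Green function; oracle complexity

## 1 Introduction

A convergence theorem for a projection method usually starts from a list of inequalities satisfied by the operators, such as Lipschitz continuity, strong monotonicity or relaxed cocoercivity, and derives a contraction factor from it. Verma [2], Chang *et al.* [3] and Huang and Noor [4] did this for systems of two variational inequalities. Zhang [1] treated three inequalities, each involving three nonlinear operators with their own constants. Behind these results lies a general question. *Given any list of hypotheses for each operator, how many times must each operator be evaluated?*

In the published work known to us, optimal global answers for nonlinear operators concern two basic kinds of operator. A $\mu$-strongly monotone $L$-Lipschitz operator costs order $L/\mu$ evaluations per digit, and order $\sqrt{L/\mu}$ if it is a gradient [5–7]. Sliding methods attain separate counts for sums of operators of these kinds [8–10]. Recently, Lee *et al.* [11] studied acceleration through a decomposition into a gradient and a monotone part.

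Much more is known for a single linear equation. If the numerical range lies in a convex set $K$, the optimal factor is $e^{-G_K(0)}$, where $G_K$ is the Green function [12, 13]. Azizian *et al.* [14] carried this approach over to nonlinear games, with conclusions that hold near a solution. The linear methods cannot simply be used globally. Even when $K$ is a segment, the optimal stationary linear method can fail to converge on a nonlinear problem [15].

In this paper we show that the Green function nevertheless answers the general question, up to a subpolynomial factor. The result is global, allows constraints and every convex shape, and gives each operator its own count (Theorems 3.1 and 3.2). In particular, for all the hypotheses defined below, strongly monotone nonlinear problems are essentially no harder than affine problems on subspaces (Corollary 3.4). We count only evaluations and projections. The constants are large, and the algorithm is not proposed for practical use.

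The proofs draw on Douglas's formula for the Dirichlet integral [18], the factorization of multipliers of Zames and Falb [16] in the logarithmic form familiar from random walks [17], and the nesting of inexact proximal steps [10, 19]. The lower bound adapts Nemirovsky's rotation argument [7].

Let $H$ be a real Hilbert space and let $C\subset H$ be nonempty, closed and convex, with metric projection $P_C$ and normal cone $N_C$. Given Lipschitz mappings $F_1,\dots,F_m:C\to H$, we seek $x^*\in C$ such that
$$\Bigl\langle \sum_{i=1}^m F_ix^*,\,x-x^*\Bigr\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

For fixed $s,t,r>0$, the system of [1] has the projection form
$$\begin{cases}g_1x=P_C(f_1y-sT_1(y,z,x)),\\ g_2y=P_C(f_2z-tT_2(z,x,y)),\\ g_3z=P_C(f_3x-rT_3(x,y,z)).\end{cases}\tag{1.2}$$
If the $g_k$ are bi-Lipschitz bijections of $C$, this is (1.1) on $C^3$ for the unknown $u=(g_1x,g_2y,g_3z)$, with
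$$F_1u=u-(f_1y,f_2z,f_3x),\qquad F_2u=\bigl(sT_1(y,z,x),\,tT_2(z,x,y),\,rT_3(x,y,z)\bigr).\tag{1.3}$$

We use the following definitions.

(1) The *numerical range* of a bounded linear operator $A$ is the set $W(A)$ of values $\langle Aw,w\rangle$ over unit vectors $w$ of the complexified space. A *region* is a nonempty compact convex subset of $\mathbb C$ that is symmetric about the real axis. For $0\le\theta\le\pi/2$, we write $\Sigma_\theta$ for the closed sector $|\arg z|\le\theta$.

(2) Let $K$ be a region or a sector. A Lipschitz mapping $F:C\to H$ is *of type $K$* if the following holds for every polytope $D\subset C$, with $V=\operatorname{span}(D-D)$: at almost every point of $D$, the derivative of $P_VF|_D$ has numerical range in $K$.

(3) If the region $K$ has more than one point, its *Green function* $G_K$ equals $0$ on $K$ and $\log|\Psi|$ off $K$. Here $\Psi$ maps the exterior of $K$ conformally onto the exterior of the unit disc and fixes $\infty$. The function $G_K$ is continuous and subharmonic, and it decreases when $K$ is enlarged. Every polynomial $q$ of degree at most $N$ satisfies the Bernstein–Walsh inequality [20]
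$$|q(z)|\le e^{NG_K(z)}\max_K|q|.\tag{1.4}$$
If $K$ is a point, we put $G_K=\infty$ off $K$.

(4) A *class* is a nonempty, uniformly bounded family $\mathcal A$ of linear operators on nonzero separable Hilbert spaces that is closed under isometric equivalence and countable direct sums. Its region $K(\mathcal A)$ is the closure of $\bigcup_{A\in\mathcal A}W(A)$. Closure under direct sums makes this union convex.

(5) A *list of hypotheses* for $F:H\to H$, with $H$ separable, is any family of inequalities
$$\sum_{k,l=1}^n\bigl(a_{kl}\langle\xi_k,\xi_l\rangle+b_{kl}\langle\eta_k,\xi_l\rangle+c_{kl}\langle\eta_k,\eta_l\rangle\bigr)\ge0,\qquad \xi_k=x_k-x_0,\quad\eta_k=Fx_k-Fx_0,$$
each required for all $x_0,\dots,x_n\in H$. We assume that the list contains a Lipschitz bound and can be satisfied on some nonzero space. The inequalities pass to Gâteaux derivatives and to direct sums. Hence the linear operators satisfying them form a class, whose region we call the region of the list. Strong monotonicity, cocoercivity, relaxed cocoercivity, expansiveness, partial relaxed monotonicity and cyclic monotonicity all have this form.

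Here are some special cases.

(I) A $\beta$-Lipschitz relaxed $(\gamma,\delta)$-cocoercive mapping is of type $\{|z|\le\beta,\ \operatorname{Re}z\ge\delta-\gamma\beta^2\}$.

(II) Let $K$ be the lens with vertices $0$ and $d$ and half-angle $\theta$. For $\theta=0$ it is the type of $d$-Lipschitz convex gradients, and for $\theta=\pi/2$ that of $1/d$-cocoercive mappings. For $\mu>0$,
$$G_K(-\mu)=2\operatorname{artanh}\bigl[(\mu/(d+\mu))^{\pi/(2\pi-2\theta)}\bigr].$$

(III) If $K$ is the filled ellipse with leftmost point $0$, real semiaxis $a$ and imaginary semiaxis $b$, then
$$G_K(-\mu)=\log\frac{a+\mu+\sqrt{\mu^2+2a\mu+b^2}}{a+b}.$$

(IV) Let $g_k=I$ in (1.2). Suppose, as the hypotheses of [1] force, that each $T_k$ depends only on its first argument. Suppose also that $f_1-sT_1$, $f_2-tT_2$, $f_3-rT_3$ have Lipschitz constants with product $\Theta\in(0,1)$. After the three factors of $H^3$ are rescaled, $F_1+F_2$ is of type $K=\{|z-1|\le\Theta^{1/3}\}$. The contraction factor estimated in [1] is therefore $\Theta=e^{-3G_K(0)}$.

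## 2 Preliminaries

Let $F_i$ be of type $K_i$, where $K_i$ is a region. Put
$$\mu_i=\min\operatorname{Re}K_i,\qquad \mu=\sum_i\mu_i,\qquad K_i^0=K_i-\mu_i,\qquad d_i=\max_{z\in K_i^0}|z|,$$
and assume that $\mu>0$. Symmetry and convexity give $0\in K_i^0$. Define
$$\Gamma_i=\max\Bigl\{1,\frac1{G_{K_i}(\mu_i-\mu)}\Bigr\},\qquad \Lambda=\max\Bigl\{\Lambda_0,\ m,\ \log\frac{\max_id_i}{\mu}\Bigr\}.\tag{2.1}$$
Throughout, $c$ denotes absolute constants, and $\Lambda_0$ is a sufficiently large absolute constant.

For $0<\rho\le d_i$, let
$$\vartheta_i(\rho)=\max\{|\arg z|:z\in K_i^0,\ |z|=\rho\},\qquad\alpha_i(\rho)=2-2\vartheta_i(\rho)/\pi\in[1,2].$$
By convexity, $\vartheta_i$ is nonincreasing and $\alpha_i$ is nondecreasing. Set
$$\delta_j=\Lambda^{-j-4},\qquad\rho_{i,0}=\mu\Lambda^{-2},\qquad\rho_{i,j+1}=\Lambda^{-3}\delta_j^{-\alpha_i(\rho_{i,j})}\rho_{i,j},\tag{2.2}$$
stopping at the first index $j=J_i$ with $\rho_{i,j}>d_i$. Each step multiplies the radius by at least $\Lambda$. Hence $\Lambda^{J_i-1}\le\Lambda^2e^\Lambda$, and $\delta_j\ge e^{-2\Lambda}$ for $j\le J_i$.

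A *problem of level $j$* is an inclusion
$$0\in u-v+\sum_{i:\,J_i\ge j}A_iu+N_Cu,\tag{2.3}$$
where $v\in H$ and $A_i$ is of type $K_i^0/(\Lambda^2\rho_{i,j})$. Problem (1.1) is of level $0$, with $v=0$ and $A_i=(F_i-\mu_iI)/\mu$.

The algorithm uses two sequences of coefficients. Let $w_1=10\Lambda$ and $w_k=\frac1\pi\log\frac{k^2}{k^2-1}$ for $k\ge2$. Given $\theta\in[0,\pi/2]$ and $\delta\in[e^{-2\Lambda},\Lambda^{-4}]$, put $\kappa=1-\delta$ and
$$M(\zeta)=\sum_{k\in\mathbb Z}M_k\zeta^k=\cos\theta\,(1-\kappa\zeta)+\sin\theta\sum_{k\ge1}w_k\bigl(2-\kappa^k\zeta^k-\kappa^k\zeta^{-k}\bigr),\quad|\zeta|=1.$$
We have $M_k\le0$ for $k\ne0$, $M(1)\ge\delta$ and $M_0\le c\Lambda$. Expanding the logarithm therefore gives
$$-\log\frac{M(\zeta)}{M_0}=\sum_{k\in\mathbb Z}b_k\zeta^k,\qquad b_k\ge0,\qquad\exp\sum_kb_k=\frac{M_0}{M(1)}\le\frac{c\Lambda}{\delta}.\tag{2.4}$$
The *filters* $p,q$ associated with $(\theta,\delta)$ are defined by
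$$\sum_{k\ge0}p_kz^k=\exp\sum_{k\ge1}b_k\kappa^k(z^k-1),\qquad\sum_{k\ge0}q_kz^k=\exp\sum_{k\ge1}b_{-k}\kappa^k(1-z^k).\tag{2.5}$$
Both have sum $1$. Moreover $p_k\ge0$, $0<p_0<1$ and $q_0>0$.

**Algorithm 2.1** The input is a problem (2.3) of level $j$ and a point $a\in C$. If $j>\max_iJ_i$, return $P_Cv$.

Otherwise put $\delta=\delta_j$, and call $i$ *active* if $J_i>j$. For active $i$, let $B_i=A_i+I/(2\Lambda)$ and $\theta_i=\max\{\vartheta_i(\rho_{i,j}),2/\Lambda\}$, and let $p^i,q^i$ be the filters associated with $(\theta_i,\delta)$. Put $\lambda=1-m'/(2\Lambda)\ge1/2$, where $m'$ is the number of active indices. Put also $\tau=1/(8\delta)$, $N=\lceil32\Lambda/\delta\rceil$ and $u_{-1}=a$. For $n=0,\dots,N$, consider the relations
$$\begin{cases}x_n^i=a+\sum_{k=0}^np_k^i(u_{n-k}-a),&J_i>j,\\[2pt] y_n^i=B_ia+\sum_{k=0}^nq_k^i(B_ix^i_{n-k}-B_ia),&J_i>j,\\[2pt] y_n^i=A_iu_{n-1},&J_i=j,\\[2pt] 0\in\tau(u_n-u_{n-1})+\lambda u_n-v+\sum_{i:\,J_i\ge j}y_n^i+N_Cu_n.\end{cases}\tag{2.6}$$
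We show below that, in the unknown $u_n$, they form a problem of level $j+1$. Let $u_n$ be the output of Algorithm 2.1 for that problem, started at $u_{n-1}$. Then compute $x_n^i$ and $y_n^i$ from this $u_n$. Return $u_N$.

**Algorithm 2.2** Given $x_0\in C$, let $x_{k+1}$ be the output of Algorithm 2.1 for (1.1), regarded as a problem of level $0$ and started at $x_k$.

The analysis needs five lemmas.

**Lemma 2.3** *Let $F:C\to H$ be of type $K$.*

(a) *For $0<p\le1$, $q>0$, $\lambda\in\mathbb R$ and $w\in C$, the mapping $x\mapsto qF(px+(1-p)w)+\lambda x$ is of type $pqK+\lambda$.*

(b) *On a polytope $D\subset C$, $P_VF$ is a uniform limit of smooth mappings whose derivatives have numerical range in $K$ and norm at most the Lipschitz constant of $F$.*

(c) *We have $\langle Fx-Fy,x-y\rangle\ge(\min\operatorname{Re}K)\|x-y\|^2$. If $K$ is a region and $\operatorname{span}(C-C)$ is dense in $H$, then $F$ is $2\max_K|z|$-Lipschitz.*

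*Proof* Part (a) follows from the definition. For (b), let $\varphi$ be a smooth probability density with compact support in the relative interior of $D$, and take
$$x\mapsto(1-\varepsilon)^{-1}\int P_VF((1-\varepsilon)x+\varepsilon w)\varphi(w)\,dw.$$
Its derivatives are averages of those of $P_VF$. Part (c) follows from (b) by integrating along segments, since $\|A\|\le2\sup_{W(A)}|z|$. □

**Lemma 2.4** *Let $0\in C$, and let $B:C\to H$ be of type $\Sigma_\theta$ with $B0=0$. Let $x$ be a compactly supported Lipschitz curve on $\mathbb R$ with values in a polytope $D\subset C$. Put $y=B\circ x$ and $\Delta(t,h)=\langle y(t+h)-y(t),x(t+h)-x(t)\rangle$. Then*
$$\cos\theta\int\langle y,x'\rangle\,dt+\frac{\sin\theta}\pi\int_0^\infty\!\!\int\Delta(t,h)\,dt\,\frac{dh}{h^2}\ge0.\tag{2.7}$$

*Proof* We may replace $B$ by $P_VB$. By Lemma 2.3(b), mollification of $x$ and dominated convergence, we may assume that $B$ and $x$ are smooth. Let $X(t,s)$ be the Poisson extension of $x$ to the half-plane $s>0$. It takes values in $D$, so $Y=B\circ X$ is defined. The numerical range condition, applied to the vector $X_t+iX_s$, gives
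$$\cos\theta\,\bigl|\langle Y_t,X_s\rangle-\langle Y_s,X_t\rangle\bigr|\le\sin\theta\,\bigl(\langle Y_t,X_t\rangle+\langle Y_s,X_s\rangle\bigr).$$
We integrate this over the half-plane. There are no boundary terms at infinity, because $Y$ is bounded and $\nabla X=O((t^2+s^2)^{-1})$. By Stokes' theorem,
$$\iint\bigl(\langle Y_t,X_s\rangle-\langle Y_s,X_t\rangle\bigr)=\int\langle y,x'\rangle\,dt.$$
Since $X$ is harmonic,
$$\iint\bigl(\langle Y_t,X_t\rangle+\langle Y_s,X_s\rangle\bigr)=-\int\langle y,X_s(\cdot,0)\rangle\,dt=\frac1\pi\int_0^\infty\!\!\int\Delta(t,h)\,dt\,\frac{dh}{h^2}.$$
The last equality follows from Plancherel's theorem, since both forms have the Fourier multiplier $|\omega|$. □

**Lemma 2.5** *Let $B$ be as in Lemma 2.4 and $L$-Lipschitz. Let $(x_n)_{n\in\mathbb Z}$ be a finitely supported sequence in $C$. Put $y_n=Bx_n$ and $E_k=\sum_n\langle y_{n+k}-y_n,x_{n+k}-x_n\rangle$. Then*
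$$\cos\theta\sum_n\langle y_n,x_n-x_{n-1}\rangle+\sin\theta\sum_{k\ge1}w_kE_k\ge-11e^{-10\Lambda}L\sum_n\|x_n\|^2.\tag{2.8}$$

*Proof* Let $\varepsilon=e^{-10\Lambda}$. Apply (2.7) to the curve that moves linearly from $x_{n-1}$ to $x_n$ on $I_n=(n,n+\varepsilon)$ and rests at $x_n$ on $[n+\varepsilon,n+1]$. Since $B$ is monotone,
$$\int\langle y,x'\rangle\,dt\le\sum_n\langle y_n,x_n-x_{n-1}\rangle.$$
It remains to bound the double integral in (2.7).

Let $h\le1/2$. Then $(t,t+h)$ meets at most one $I_n$. Let $\chi_n(t)=\langle y(t),x_n-x_{n-1}\rangle$ on $I_n$, and extend $\chi_n$ continuously by constants on either side. It is nondecreasing, with total increase $\langle y_n-y_{n-1},x_n-x_{n-1}\rangle$, and
$$\Delta(t,h)\le\min\{1,h/\varepsilon\}\sum_n\bigl(\chi_n(t+h)-\chi_n(t)\bigr).$$
Hence $\int\Delta\,dt\le h\min\{1,h/\varepsilon\}E_1$. These values of $h$ contribute at most $(1+\log\frac1{2\varepsilon})E_1$.

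Let $h>1/2$. Call $t$ exceptional if $t$ or $t+h$ lies in some $I_n$. For other $t$, the value $\Delta(t,h)$ equals the corresponding nonnegative quantity for the step function $x_{\lfloor t\rfloor}$. The integral of that quantity over all $t$ is $\sum_{k\ge1}(1-|h-k|)_+E_k$. Furthermore, $\int_{1/2}^\infty(1-|h-k|)_+h^{-2}\,dh$ equals $1$ for $k=1$ and $\pi w_k$ for $k\ge2$.

The exceptional set has measure at most $2\varepsilon$ in each unit interval. Since $\Delta\le2L(\|x(t)\|^2+\|x(t+h)\|^2)$, the integral of $\Delta$ over it is at most $16\varepsilon L\sum\|x_n\|^2$. Altogether, $1/\pi$ times the double integral is at most
$$\frac{2+10\Lambda}{\pi}E_1+\sum_{k\ge2}w_kE_k+\frac{32}{\pi}\varepsilon L\sum_n\|x_n\|^2.$$
This gives (2.8). □

The next lemma shows that the filters nearly preserve monotonicity, while they greatly reduce the dependence of the output on the current input. We write $*$ for convolution of sequences indexed by $n\ge0$.

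**Lemma 2.6** *The filters (2.5) have the following properties.*

(a) $\sum_k\kappa^{-k}p_k\le e^{5\Lambda}$ *and* $\sum_k\kappa^{-k}|q_k|\le e^{5\Lambda}$.

(b) $p_0q_0\le\min\{1,\ c\Lambda^2\delta^{1-2\theta/\pi}\}$.

(c) *Let $B$ be as in Lemma 2.4 and $e^{2\Lambda}$-Lipschitz. For $u_0,\dots,u_N\in C$, put $x=p*u$ and $y_n=Bx_n$. Then*
$$\sum_{n=0}^N\kappa^{-2n}\langle(q*y)_n,u_n\rangle\ge-e^{-\Lambda}\sum_{n=0}^N\kappa^{-2n}\|u_n\|^2.$$

*Proof* (a) Put $P(\zeta)=\sum\kappa^{-k}p_k\zeta^k$ and $Q(\zeta)=\sum\kappa^{-k}q_k\zeta^k$. Let $\|\cdot\|_1$ denote the sum of the moduli of the coefficients. By (2.4) and (2.5), $\|P\|_1\le c\Lambda/\delta$ and $\|Q\|_1\le(c\Lambda/\delta)^2$. Both are at most $e^{5\Lambda}$.

(b) By (2.4), $\arg M(e^{-i\omega})=\sum_{k\ge1}(b_k-b_{-k})\sin k\omega$. Parseval's identity gives
$$\log\frac1{p_0q_0}=\sum_{k\ge1}(b_k-b_{-k})\kappa^k=\frac2\pi\int_0^\pi\arg M(e^{-i\omega})\,\psi(\omega)\,d\omega,\tag{2.9}$$
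where
$$\psi(\omega)=\sum_{k\ge1}\kappa^k\sin k\omega=\frac{\sin\omega}{\delta^2/\kappa+2(1-\cos\omega)}.$$
The integrand is nonnegative, since $\operatorname{Im}M(e^{-i\omega})=\kappa\cos\theta\sin\omega$. Thus $p_0q_0\le1$.

For $0\le\omega\le\pi$ we have $\sum_{k\ge1}2(1-\cos k\omega)/(\pi k^2)=\omega-\omega^2/(2\pi)$. Also $|w_k-1/(\pi k^2)|\le ck^{-4}$ for $k\ge2$, and $\sum_kw_k(1-\kappa^k)\le c\Lambda\delta$. It follows that
$$\bigl|M(e^{-i\omega})-\omega(\sin\theta+i\cos\theta)\bigr|\le c\Lambda(\omega^2+\delta),$$
and so
$$\arg M(e^{-i\omega})\ge\pi/2-\theta-c\Lambda(\omega+\delta/\omega).$$
On $[\Lambda\delta,1/\Lambda]$ we have $(1-c\omega^2-c\delta^2/\omega^2)/\omega\le\psi(\omega)\le1/\omega$. Restricting (2.9) to this interval, we obtain
$$\log\frac1{p_0q_0}\ge\Bigl(1-\frac{2\theta}\pi\Bigr)\log\frac1{\Lambda^2\delta}-c,$$
which proves (b).

(c) Extend $u$ by zero to $\mathbb Z$. Every $x_n$ lies in the convex hull of $0,u_0,\dots,u_N$. Write $\tilde x_n=\kappa^{-n}x_n$, and similarly for $y$ and $u$. We regard $M,P,Q$ as convolution operators on $\ell^2(\mathbb Z;H)$, so that $\tilde x=P\tilde u$.

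Apply (2.8) to the sequence that equals $x_n$ for $l\le n\le l'$ and vanishes elsewhere. Multiply by $\delta(2-\delta)\kappa^{-2l}=\kappa^{-2l}-\kappa^{-2(l-1)}$, sum over all integers $l\le l'$, and let $l'\to\infty$. The term $\langle y_n,x_{n'}\rangle$ acquires the factor
$$\kappa^{-2\min\{n,n'\}}=\kappa^{|n-n'|}\kappa^{-n}\kappa^{-n'}.$$
By the definition of $M$, the result is
$$\langle\tilde y,M\tilde x\rangle\ge-11e^{-8\Lambda}\|\tilde x\|^2.$$
By (2.4) and (2.5), $M(\zeta)P(\zeta)=\sigma Q(1/\zeta)$, where $\sigma=M_0\exp(-\sum_kb_k\kappa^{|k|})\ge M(1)\ge\delta$. Hence
$$\langle Q\tilde y,\tilde u\rangle=\sigma^{-1}\langle\tilde y,M\tilde x\rangle\ge-c\Lambda^2e^{-8\Lambda}\delta^{-3}\|\tilde u\|^2\ge-e^{-\Lambda}\|\tilde u\|^2.$$
Since $\tilde u$ is supported in $\{0,\dots,N\}$, this is (c). □

**Lemma 2.7** *Fix $i$ and put $G=G_{K_i^0}$. If $0<\rho_0<\dots<\rho_k\le d_i$ and $\rho_0\le\mu$, then*
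$$G(-\mu)\le\frac{2\mu}{\rho_0}\prod_{j=0}^{k-1}\frac4\pi\Bigl(\frac{\rho_j}{\rho_{j+1}}\Bigr)^{1/\alpha_i(\rho_{j+1})}.$$

*Proof* Let $S(\rho)$ be the maximum of $G$ on the arc $|z|=\rho$, $|\arg z|\ge\vartheta_i(\rho)$. The circular sector spanned by this arc has opening $\pi\alpha_i(\rho)$. Its two bounding radii lie in $K_i^0$, so $G$ vanishes on them. A power map takes the sector onto the unit half-disc, where the semicircle has harmonic measure at most $\frac4\pi\arctan|\xi|$ at a point $\xi$. For $\rho'<\rho$, the arc defining $S(\rho')$ lies in the closed sector. The maximum principle therefore gives
$$S(\rho')\le\tfrac4\pi(\rho'/\rho)^{1/\alpha_i(\rho)}S(\rho).$$
The set $K_i^0$ contains a segment of length $d_i$ with endpoint $0$. Comparison with the Green function of that segment gives $S(\rho_k)\le\log(3+\sqrt8)<2$. Finally, Harnack's inequality in the left half-plane gives $G(-\mu)\le(\mu/\rho_0)G(-\rho_0)\le(\mu/\rho_0)S(\rho_0)$. □

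## 3 Main results

**Theorem 3.1***Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. For $i=1,\dots,m$, let $K_i$ be a region and let $F_i:C\to H$ be a Lipschitz mapping of type $K_i$. Assume that $\mu=\sum_i\min\operatorname{Re}K_i>0$. Let $\Gamma_i$ and $\Lambda$ be given by (2.1), and put*
$$\Phi(\Gamma)=\Gamma\,\Lambda^{159}\exp\bigl(13\sqrt{\log\Gamma\,\log\Lambda}\bigr).$$
*Then (1.1) has a unique solution $x^*$, and the sequence generated by Algorithm 2.2 satisfies*
$$\|x_k-x^*\|\le e^{-k}\|x_0-x^*\|.$$
*Each iteration evaluates $F_i$ at most $\Phi(\Gamma_i)$ times, always at points of $C$. It uses at most $\Phi(\max_i\Gamma_i)$ projections onto $C$.*

*Proof* By Lemma 2.3(c), $\sum F_i$ is strongly monotone. It is also Lipschitz, so $x^*$ exists and is unique.

A translation of $C$ preserves the form of (2.3) and (2.6). Components orthogonal to $C-C$ affect neither the solutions nor the iterates. For the analysis we may therefore assume that $\operatorname{span}(C-C)$ is dense in $H$. By Lemma 2.3(c), an operator $A_i$ of level $j$ is then monotone and $2d_i/(\Lambda^2\rho_{i,j})$-Lipschitz. In particular, $B_i$ is $e^{2\Lambda}$-Lipschitz if $J_i>j$, and $A_i$ is $2\Lambda^{-2}$-Lipschitz if $J_i=j$.

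First, we show that (2.6) is a problem of level $j+1$. Let $i$ be active, and write $\rho=\rho_{i,j}$. For $z\in K_i^0$,
$$\Bigl|\arg\Bigl(\frac z{\Lambda^2\rho}+\frac1{2\Lambda}\Bigr)\Bigr|\le\begin{cases}2/\Lambda,&|z|\le\rho,\\ \vartheta_i(\rho),&|z|\ge\rho.\end{cases}$$
Thus $B_i$ is of type $\Sigma_{\theta_i}$.

The $p_k^i$ are nonnegative with sum $1$. Hence $x_n^i=p_0^iu_n+(1-p_0^i)\bar u^i$ for some $\bar u^i\in C$ that depends only on earlier steps. Divide the inclusion in (2.6) by
$$\tau'=\tau+\lambda+\frac1{2\Lambda}\sum_{i\ \mathrm{active}}p_0^iq_0^i.$$
It takes the form (2.3), with the operators
$$A_i'u=\frac{q_0^i}{\tau'}A_i\bigl(p_0^iu+(1-p_0^i)\bar u^i\bigr),\qquad J_i\ge j+1.$$
Since $\theta_i\le\vartheta_i(\rho)+2/\Lambda$ and $\delta\ge e^{-2\Lambda}$, Lemma 2.6(b) gives
$$\frac{p_0^iq_0^i}{\tau'}\le c\Lambda^2\delta^{2-2\theta_i/\pi}\le\Lambda^3\delta^{\alpha_i(\rho)}=\frac{\rho_{i,j}}{\rho_{i,j+1}}.$$
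The set $K_i^0$ is convex and contains $0$. By Lemma 2.3(a), $A_i'$ therefore has the type required at level $j+1$. At every level, one evaluation of $A_i$ is one evaluation of $F_i$ at a point of $C$.

Next, we prove by downward induction on $j$ that Algorithm 2.1 multiplies the distance to the solution of (2.3) by at most $\eta=e^{-16\Lambda}$. For $j>\max J_i$ it returns the exact solution. For a smaller $j$, translate so that the solution is $0$. For a sequence $z$, put
$$\|z\|_\kappa^2=\sum_{n=0}^N\kappa^{-2n}\|z_n\|^2.$$

Let $\hat u_n$ be the exact solution of the $n$th subproblem, and let $h_n=u_n-\hat u_n$. The induction hypothesis says that $\|h_n\|\le\eta\|u_{n-1}-\hat u_n\|$. Thus $\|h\|_\kappa\le\eta(\|a\|+2\|u\|_\kappa+\|\hat u\|_\kappa)$, and so
$$\|h\|_\kappa\le4\eta(\|\hat u\|_\kappa+\|a\|).\tag{3.1}$$

For active $i$, let $\bar y^i=q^i*(B_i(p^i*\hat u)-B_i0)$. Both filters have sum $1$, so
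$$x_n^i-(p^i*\hat u)_n=(p^i*h)_n+\Bigl(\sum_{k>n}p_k^i\Bigr)a,$$
$$y_n^i-B_i0-\bar y_n^i=\bigl(q^i*(B_ix^i-B_i(p^i*\hat u))\bigr)_n+\Bigl(\sum_{k>n}q_k^i\Bigr)(B_ia-B_i0).$$
By Lemma 2.6(a), convolution with either filter has norm at most $e^{5\Lambda}$ for $\|\cdot\|_\kappa$. The two sequences of tail sums have norm at most $e^{5\Lambda}/\delta$. Consequently,
$$\|y^i-B_i0-\bar y^i\|_\kappa\le2e^{14\Lambda}(\|h\|_\kappa+\|a\|).$$
Replacing only the current input $u_n$ by $\hat u_n$ changes $y_n^i$ by at most $e^{2\Lambda}\|h_n\|$, because $p_0^iq_0^i\le1$. If instead $J_i=j$, then
$$\|y^i-A_i0\|_\kappa\le2\Lambda^{-2}(\|a\|+2\|u\|_\kappa).$$

Put $\hat u_{-1}=0$ and $\xi=-v+\sum_{J_i\ge j}A_i0$, so that $0\in\xi+N_C0$. Since $m\le\Lambda$, these estimates allow us to write the inclusion satisfied by $\hat u_n$ as
$$0\in\tau(\hat u_n-\hat u_{n-1})+\lambda\hat u_n+\sum_{i\ \mathrm{active}}\bar y_n^i+r_n+\xi+N_C\hat u_n,\tag{3.2}$$
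where
$$\|r\|_\kappa\le4\Lambda^{-1}\|\hat u\|_\kappa+e^{15\Lambda}(\|h\|_\kappa+\|a\|).\tag{3.3}$$

Take the inner product of (3.2) with $\kappa^{-2n}\hat u_n$ and sum over $n$. The first term contributes at least $-\tau(\kappa^{-1}-1)\|\hat u\|_\kappa^2\ge-\frac14\|\hat u\|_\kappa^2$. By Lemma 2.6(c), each $\bar y^i$ contributes at least $-e^{-\Lambda}\|\hat u\|_\kappa^2$. The last two terms together contribute a nonnegative amount, since $N_C$ is monotone. Hence
$$\bigl(\tfrac14-\Lambda e^{-\Lambda}\bigr)\|\hat u\|_\kappa\le\|r\|_\kappa.$$
Together with (3.1) and (3.3), this gives $\|\hat u\|_\kappa\le5e^{15\Lambda}\|a\|$, and then $\|u\|_\kappa\le e^{16\Lambda}\|a\|$. Therefore
$$\|u_N\|\le e^{16\Lambda-\delta N}\|a\|\le\eta\|a\|.$$
This closes the induction and proves the convergence estimate.

Finally, we count evaluations. Fix $i$, and write $J=J_i$, $\Gamma=\Gamma_i$, $\rho_j=\rho_{i,j}$, $\alpha_j=\alpha_i(\rho_j)$ and $\Pi=\prod_{j=0}^J\delta_j^{-1}$. A call at level $j$ makes at most $\Lambda^2/\delta_j$ recursive calls and at most as many direct evaluations of $F_i$. Beyond level $J$, the operator $F_i$ is not evaluated. The total number of its evaluations is thus at most $2\Lambda^{2J+2}\Pi$. If $J_i$ is maximal, this also bounds the number of projections.

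For $0\le j\le J-2$, (2.2) and $\alpha_{j+1}\ge\alpha_j\ge1$ give
$$\Bigl(\frac{\rho_j}{\rho_{j+1}}\Bigr)^{1/\alpha_{j+1}}\le\Lambda^3\delta_j^{\alpha_j/\alpha_{j+1}}\le\Lambda^3\,\delta_j\,\delta_J^{-(\alpha_{j+1}-\alpha_j)}.$$
The differences $\alpha_{j+1}-\alpha_j$ sum to at most $1$. If $J\ge1$, Lemma 2.7 with $k=J-1$ yields
$$\frac1\Gamma\le G_{K_i^0}(-\mu)\le\Lambda^{4J}\delta_J^{-1}\prod_{j=0}^{J-2}\delta_j.$$
It follows that
$$\Pi\le\Lambda^{4J}\delta_J^{-3}\,\Gamma=\Lambda^{7J+12}\,\Gamma,\tag{3.4}$$
and this also holds for $J=0$. On the other hand, $\Pi\ge\Lambda^{J^2/2}$. Hence (3.4) forces $J\le16+\sqrt{2\log\Gamma/\log\Lambda}$. The number of evaluations is therefore at most $\Lambda^{9J+15}\Gamma\le\Phi(\Gamma)$. □

We now show that $\Gamma_i$ is necessary in every class with region $K_i$. The class itself need not be convex.

**Theorem 3.2**
*Let $\mathcal A_1,\dots,\mathcal A_m$ be classes with regions $K_1,\dots,K_m$, and assume that $\mu>0$. Fix $N\ge1$ and an index $i$ such that $K_i$ is not a point. Then there are a separable Hilbert space $H$, a finite-dimensional subspace $C$, and operators $F_j\in\mathcal A_j$ on $H$ for $j\ne i$, with the following property.*

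*Consider any deterministic method that knows all these data and evaluates $F_i$ at $N$ adaptively chosen points of $C$. There is an affine mapping $F_i$, with linear part in $\mathcal A_i$, for which the solution $x^*$ of (1.1) and the output $\hat x$ of the method satisfy*
$$\|x^*\|=1,\qquad\|\hat x-x^*\|\ge\tfrac12\exp\bigl(-N\,G_{K_i}(\mu_i-\mu)\bigr).$$

*Proof* Let $W_j=\bigcup_{A\in\mathcal A_j}W(A)$. This set is convex, symmetric and dense in $K_j$. Suppose that $z=\langle Aw,w\rangle$ for a unit vector $w$ with real part $a$ and imaginary part $b$. The vectors $(a,b)$ and $(-b,a)$ are orthonormal, and the compression of $A\oplus A$ to their span has the matrix
$$\begin{pmatrix}\operatorname{Re}z&-\operatorname{Im}z\\ \operatorname{Im}z&\operatorname{Re}z\end{pmatrix}.$$
We call it the block $z$. By taking direct sums, we see that any finite direct sum of blocks from $W_j$ is a compression of a member of $\mathcal A_j$ acting on a separable infinite-dimensional space.

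For $j\ne i$, choose a real $\nu_j\in W_j$ close to $\mu_j$, and put $\nu=\sum_{j\ne i}\nu_j$. Then $-\nu$ is close to $\mu_i-\mu$. By compactness, there are $z_1,\dots,z_l\in W_i$ such that $\max_k|q(z_k)|\ge0.9\max_{K_i}|q|$ for all polynomials $q$ of degree at most $N$.

Let $\mathcal Q$ be the set of real polynomials of degree at most $N$ with $q(-\nu)=1$. Let $\varepsilon$ denote the lower bound claimed in the theorem. If the $\nu_j$ are close enough to the $\mu_j$, then (1.4) gives $\max_k|q(z_k)|\ge\varepsilon$ for all $q\in\mathcal Q$. By the minimax theorem, there are weights $\pi_k\ge0$ with sum $1$ such that
$$\sum_k\pi_k|q(z_k)|^2\ge\varepsilon^2,\quad\forall q\in\mathcal Q.\tag{3.5}$$

Let $Z$ be the direct sum of the blocks $z_1,\dots,z_l$ and of $N+1$ spare copies of the block $z_1$. Let $C$ be the space on which $Z$ acts, and let $R_1,\dots,R_{N+1}$ be the spare planes. Embed $C$ in a separable infinite-dimensional space $H$. Choose $A\in\mathcal A_i$ on $H$ whose compression to $C$ is $Z$. For $j\ne i$, choose $F_j\in\mathcal A_j$ whose compression is $\nu_jI$.

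Let $p\in C$ have a component of length $\sqrt{\pi_k}$ in the $k$th block and none in the spare planes. Put $b=(Z+\nu I)p$. For an orthogonal transformation $U$ of $C$, extended by the identity on $C^\perp$, set
$$F_ix=UAU^{-1}x-Ub.$$
On $C$ we have $P_C\sum_jF_jx=U(Z+\nu I)(U^{-1}x-p)$. Thus $x^*=Up$.

We construct $U$ while the method runs. Let
$$V_n=\operatorname{span}\{b,Zb,\dots,Z^{n-1}b\}\oplus R_1\oplus\dots\oplus R_n,\qquad V_0=\{0\}.$$
Suppose that $U$ has been fixed on $V_n$ after $n$ queries, and let $x\in C$ be the next query. Extend $U$ isometrically to $V_n\oplus R_{n+1}$ so that $x=U\xi$ for some $\xi$ in this space. Then extend it to $V_{n+1}$. Since $Z\xi-b\in V_{n+1}$, the answer
$$F_ix=U(Z\xi-b)+(I-P_C)A\xi$$
is now determined.

After $N$ queries, extend $U$ in the same way so that $P_C\hat x\in U(V_N\oplus R_{N+1})$. Then complete $U$ to an orthogonal transformation of $C$. Apart from a component in the spare planes, $p-U^{-1}P_C\hat x$ equals $q(Z)p$ for some $q\in\mathcal Q$. By (3.5), $\|\hat x-x^*\|\ge\|q(Z)p\|\ge\varepsilon$. □

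**Remark 3.3** For every $\epsilon\in(0,1)$ we have $\Phi(\Gamma)\le\Gamma^{1+\epsilon}\Lambda^{c/\epsilon}$. So, given $\mu$ and $m$, an expensive operator affects the count of a cheap one only through a power of a logarithm. For $m=1$, the estimate in the proof of Lemma 2.7 gives $\sqrt{d_1/\mu}\le c\,\Gamma_1$. Then $\Phi(\Gamma_1)=\Gamma_1^{1+o(1)}$ as $\Gamma_1\to\infty$, uniformly over all regions. We do not know whether $\Phi(\Gamma)$ can be replaced by a constant multiple of $\Gamma$.

The case $\mu=0$ is not treated here. If $\mu<0$, uniqueness fails: compress the operators to scalars with a negative sum, and take $C=[-1,1]$.

The two theorems have the following consequences.

**Corollary 3.4**
*Let $m$ lists of hypotheses have regions $K_1,\dots,K_m$, with $\mu>0$. Consider all problems (1.1) in separable Hilbert spaces in which $F_i:H\to H$ satisfies the $i$th list. Let $0<\varepsilon<1/2$.*

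(a) *Algorithm 2.2 reduces the distance to the solution by the factor $\varepsilon$ with at most $\Phi(\Gamma_i)\lceil\log(1/\varepsilon)\rceil$ evaluations of $F_i$, simultaneously for all $i$.*

(b) *Suppose that $\Gamma_i>1$. Any deterministic method that evaluates the operators on $C$ and guarantees this reduction needs at least $\Gamma_i\log(1/(2\varepsilon))$ evaluations of $F_i$ in the worst case. This is so even for affine operators, with $C$ a known subspace.*

*Proof* For (a), it suffices to check that $F_i$ is of type $K_i$. Let $\gamma$ be a nondegenerate Gaussian measure on $H$. A Lipschitz self-map of a separable Hilbert space is Gâteaux differentiable outside a set that is null for every such measure [21]. Hence, for $h>0$, the mapping $x\mapsto\int F_i(x+h\xi)\,d\gamma(\xi)$ is Gâteaux differentiable everywhere. Its derivatives are averages of operators satisfying the list, so it is of type $K_i$.

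As $h\to0$, these mappings converge uniformly to $F_i$. On a polytope, the derivatives of their compressions converge weak$^*$. Since the matrices with numerical range in $K_i$ form a closed convex set, $F_i$ is of type $K_i$. Part (b) follows from Theorem 3.2, with starting point $0$. □

The next corollary follows from (III). It gives, up to a subpolynomial factor, a global and constrained version of the rate for ellipses in [14]. Its assumption concerns numerical ranges, whereas that of [14] concerns spectra.

**Corollary 3.5**
*Let $m=1$, and let $F_1$ be of type $K$, where $K$ is a filled ellipse with leftmost point $\mu>0$, real semiaxis $a$ and imaginary semiaxis $b$. Then Algorithm 2.2 reduces the error by the factor $\varepsilon\in(0,1)$ with at most*
$$\Phi\bigl(c\,(1+\sqrt{a/\mu}+b/\mu)\bigr)\lceil\log(1/\varepsilon)\rceil$$
*evaluations of $F_1$.*

We conclude with the system (1.2). The operators $T_k$ may now depend on all three variables.

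**Corollary 3.6**
*In (1.2), let $g_k=I$ and let $f_k$ be nonexpansive for $k=1,2,3$. Suppose that the mapping $F_2$ in (1.3) is of type $K$, where $K$ is a region with $\mu=\min\operatorname{Re}K>0$. Put*
$$\Gamma_T=\max\{1,1/G_K(0)\},\qquad\Gamma_f=\max\{1,1/\log(1+\mu)\},$$
*and let $0<\varepsilon<1/2$. Then (1.2) has a unique solution, and the following statements hold.*

(a) *Algorithm 2.2 reduces the error by the factor $\varepsilon$ with at most $\Phi(\Gamma_T)\lceil\log(1/\varepsilon)\rceil$ evaluations of each $T_k$ and $\Phi(\Gamma_f)\lceil\log(1/\varepsilon)\rceil$ evaluations of each $f_k$.*

(b) *If $\Gamma_T>1$, a deterministic method that guarantees this reduction in every dimension needs at least $\Gamma_T\log(1/(2\varepsilon))$ evaluations of $F_2$. This is so even when $f_k=I$ and $C=H$.*

*Proof* The mapping $F_1$ in (1.3) is of type $\{|z-1|\le1\}$, and the Green function of this disc equals $\log(1+\mu)$ at $-\mu$. Theorem 3.1 gives existence, uniqueness and (a).

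For (b), apply Theorem 3.2 with $m=1$ to the class of all operators with numerical range in $K$. Compress the resulting affine mapping to the subspace provided by that theorem. This gives a mapping $F$ of type $K$ on a finite-dimensional space, for which the same lower bound holds. Take this space as $H$, and identify it isometrically with the diagonal $E$ of $H^3$. Let $F_2=F\oplus\mu I$ on $E\oplus E^\perp$, which is again of type $K$. When $f_k=I$, the mapping $F_1$ vanishes on $E$, so the solution of (1.2) is the zero of $F$. One evaluation of $F_2$ can be simulated by one evaluation of $F$, and the bound follows. □
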